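\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tO}{\tilde{O}}

\title{Almost global convergence of the inverse-depth extended Kalman filter for range estimation with known camera motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended Kalman filters that recover range from bearings are often written in polar-type coordinates, and their usual convergence guarantees are local. We study the ordinary discrete-time filter in camera-centred inverse-depth coordinates, with known camera motion, no additive process noise and an optional forgetting factor. Suppose that the measurements are exact, the true range is bounded, the true depth is bounded away from zero and the line of sight is persistently exciting. We prove that the filter converges for every positive definite initial covariance and every initial estimate outside a null set on which it divides by zero. The explicit error bound comes from one that holds for all systems with linear-fractional dynamics and linear outputs. It also covers the estimation of metric translation from epipolar constraints when attitude is known. Conversely, in every inequivalent smooth chart made of two image coordinates and a range coordinate, including the normal coordinates of the polar symmetry, some exciting trajectory and initial condition drive the filter to a wrong point. With Gaussian image noise and no forgetting, the inverse-depth landmark filter is asymptotically efficient unless a scalar that it can monitor comes arbitrarily close to zero. For almost every initial estimate, the probability of this exception vanishes with the noise level.
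\end{abstract}

\section{Introduction}

A moving camera measures directions, and range must be inferred from the way they change. The behaviour of an extended Kalman filter (EKF) on this problem depends strongly on its coordinates. The Cartesian filter can suffer a premature collapse of its covariance \cite{aidala79}. Modified polar coordinates \cite{aidala83} and several forms of inverse depth \cite{matthies,civera,sola} perform much better in practice. The polar symmetry group $\mathbf{SOT}(3)$ gives a geometric version of the same idea, and van Goor and Mahony \cite{eqvio} explain its advantage through a smaller output linearization error.

Bouazza, Mahony and Hamel \cite{source} apply this symmetry to the translation of a camera. They use the epipolar constraint as a pseudo-measurement and obtain local exponential stability under a condition on the rotation of the baseline. The standard stability theorems for the EKF \cite{reif} and the invariant EKF \cite{barrau} are also local. A bound on the asymptotic mean error in modified spherical coordinates is derived in \cite{boberg}. The initial range, however, is typically unknown, so a small initial error is difficult to ensure.

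Global guarantees have been obtained by changing the algorithm. Examples are the modified gain filter \cite{song}, minimum-energy estimators \cite{aguiar}, and Riccati observers that place the measured bearing in the output matrix \cite{hamel,flow}. The last device can introduce a bias under noise \cite{aidala82}. This leaves the question that motivates the search for good coordinates: can the choice of coordinates alone make the ordinary filter converge from arbitrarily large errors?

In this paper we answer that question for the discrete-time EKF with known motion and no additive process noise.
\begin{itemize}
\item For linear-fractional dynamics and exact linear outputs, we bound the error of the EKF by the observability Gramian of the \emph{true} trajectory, whatever the initial error (Theorem~\ref{thm:main}). Camera-centred inverse depth has this form. Under bounds on the true range and depth and persistent excitation, every run that does not divide by zero converges (Corollary~\ref{cor:camera}).
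\item Among smooth charts in which the image coordinates are states, inverse depth is the only one with this property, up to rotations and affine changes of coordinates (Theorem~\ref{thm:unique}).
\item With Gaussian image noise and no forgetting, the same landmark filter is asymptotically efficient on the event that the product of its predicted depth ratios stays away from zero. For almost every initial estimate, this event has probability tending to one as the noise decreases (Theorem~\ref{thm:noise}).
\end{itemize}
To our knowledge, convergence from almost every initial estimate had not been proved for an unmodified EKF on this problem. Attitude is an input here, unlike in \cite{source}, and our chart moves with the camera, unlike the anchored chart of \cite{civera}.

The proofs rest on two exact identities for the filter, which play the role that log-linearity plays in \cite{barrau}. The first resembles Kanatani's renormalization \cite{kanatani}. The sums of squares and telescoping determinants with which we exploit them are familiar from the theory of least squares \cite{lai}.

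Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:filter} derives the identities, and Section~\ref{sec:conv} proves convergence. Sections~\ref{sec:unique} and~\ref{sec:noise} treat other charts and noise, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\preceq$ for the semidefinite order, $|x|_M^2:=x^\top Mx$, and $\Pi_x:=I-xx^\top/|x|^2$. The standard basis of $\R^3$ is $\e_1,\e_2,\e_3$. If $A\succeq0$, $\epsilon\ge0$ and $0\prec\Lambda\preceq(1+\epsilon)M$, then
\begin{equation}\label{eq:det}
\frac{\det(\Lambda+A)}{\det\Lambda}\ge\left(\frac{\det(M+A)}{\det M}\right)^{1/(1+\epsilon)}.
\end{equation}
Indeed, the left side equals $\det(I+A^{1/2}\Lambda^{-1}A^{1/2})$, and $1+tx\ge(1+x)^t$ for $x\ge0$ and $t\in[0,1]$.

\subsection{Linear-fractional maps}

A map of $\R^n$ is \emph{linear-fractional} if
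\[
f(z)=\frac{Az+a}{\delta(z)},\qquad \delta(z)=b^\top z+c,\qquad \det\begin{pmatrix}A&a\\ b^\top&c\end{pmatrix}\ne0 .
\]
Where $\delta\neq0$ it is a local diffeomorphism, with $\D f(z)=(A-f(z)b^\top)/\delta(z)$. Since $Az'+a-f(z)\delta(z')=(A-f(z)b^\top)(z'-z)$, its linearization is exact up to a scalar:
\begin{equation}\label{eq:secant}
f(z')-f(z)=\frac{\delta(z)}{\delta(z')}\,\D f(z)(z'-z).
\end{equation}
We also use the local form of the fundamental theorem of projective geometry.

\begin{lemma}[see \cite{shiffman}]\label{lem:proj}
A diffeomorphism between connected open subsets of $\R^3$ that maps line segments to line segments is linear-fractional.
\end{lemma}

\subsection{A martingale inequality}

\begin{lemma}[{\cite[Theorem 1]{abbasi}}]\label{lem:mart}
Let $\xi_j$ be independent $\mathcal N(0,\sigma^2I)$ vectors, let the matrix $\Psi_j$ be a function of $\xi_0,\dots,\xi_{j-1}$, and put $V_k=I+\sum_{j<k}\Psi_j^\top\Psi_j$. For $p\in(0,1)$, with probability at least $1-p$,
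\[
\Big|\sum_{j<k}\Psi_j^\top\xi_j\Big|^2_{V_k^{-1}}\le\sigma^2\big(\log\det V_k+2\log(1/p)\big)\quad\text{for all }k.
\]
\end{lemma}

\section{Problem formulation}\label{sec:problem}

\subsection{Linear-fractional systems}

Consider the system
\begin{equation}\label{eq:sys}
z_{k+1}=f_k(z_k),\qquad y_k=C_kz_k+\nu_k,\qquad z_k\in\R^n .
\end{equation}
Each $f_k$ is a known linear-fractional map with denominator $\delta_k(z)=b_k^\top z+c_k$, and $\delta_k(z_k)\ne0$. Fix output weights $N_k\succ0$ and a forgetting factor $\lambda\in(0,1]$. Along the true trajectory define $\Phi_0=I$, $h_0=0$ and
\begin{align*}
\Phi_{k+1}&=\D f_k(z_k)\Phi_k, & h_{k+1}&=h_k+\Phi_k^\top b_k/\delta_k(z_k),\\
U_k&=N_k^{-1/2}C_k\Phi_k, & W_k&=\textstyle\sum_{j<k}\lambda^{-j}U_j^\top U_j .
\end{align*}
Thus $\Phi_k$ is the transition matrix and $W_k$ is a weighted observability Gramian. The vector $h_k$ is the gradient of $\log|\prod_{j<k}\delta_j(z_j)|$ with respect to $z_0$, and it vanishes for affine dynamics.

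\subsection{Range estimation in inverse-depth coordinates}

Let an unknown vector $x_k\in\R^3$ evolve by $x_{k+1}=x_k+u_k$, where the displacements $u_k$ are known. Let $Q_k$ be known rotations, and set
\[
P_k=Q_kx_k,\qquad z_k=\iota(P_k),\qquad \iota(P):=(P^1,P^2,1)^\top/P^3 ,
\]
with superscripts denoting components. The \emph{inverse-depth chart} $\iota$ is its own inverse. The dynamics are linear-fractional:
\begin{equation}\label{eq:cam}
f_k(z)=\frac{(v^1,v^2,z^3)^\top}{v^3},\qquad v=Q_{k+1}\big(Q_k^\top(z^1,z^2,1)^\top+z^3u_k\big).
\end{equation}
The denominator $\delta_k=v^3$ is the ratio of the next depth to the current one. Estimates with $z^3\le0$ are allowed. We consider two kinds of output.

\emph{Landmark.} Here $x_k$ joins the camera to a fixed landmark and $Q_k^\top$ is the camera attitude. The image point is the output, so $C_k=(I_2\ \ 0)$.

\emph{Epipolar constraints.} Here $x_k$ is the translation from a reference view, as in \cite{source}, and the attitude $R_k$ is known. A pair of matched bearings $\mathring p_i,p_{k,i}$ gives $\mathbf n_{k,i}^\top P_k=0$, where $\mathbf n_{k,i}=Q_k(R_kp_{k,i}\times\mathring p_i)$. This is the linear pseudo-measurement $-\mathbf n_{k,i}^3=(\mathbf n_{k,i}^1,\mathbf n_{k,i}^2,0)\,z_k$. The rotation $Q_k$ is chosen by the designer.

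\begin{assumption}\label{as:cam}
There are $d_-,d_+,c_*>0$ such that, for all $k$,
\[
|x_k|\le d_+,\qquad |P_k^3|\ge d_-,\qquad C_k^\top N_k^{-1}C_k\succeq c_*\operatorname{diag}(1,1,0).
\]
\end{assumption}

For a landmark and bounded $N_k$, this asks for a bounded range and a depth bounded away from zero. In the epipolar case, suppose that $N_k$ is bounded, $|x_k|$ is bounded above and away from zero, and $\sum_i\mathbf n_{k,i}\mathbf n_{k,i}^\top\succeq c\,\Pi_{P_k}$ for some $c>0$. The epipolar planes then meet in the line of $x_k$. Assumption~\ref{as:cam} holds if $Q_k^\top\e_3$ is taken along this measured line, with either sign.

The line of sight is \emph{persistently exciting} if, for some $T$ and $c_0>0$,
\begin{equation}\label{eq:pe}
\sum_{j=k}^{k+T-1}\Pi_{x_j}\succeq c_0I\quad\text{for all }k .
\end{equation}
The sampled form of the condition in \cite{source} bounds the window sums of $u_j^\top\Pi_{x_j}u_j/|x_j|^2$ from below. It implies \eqref{eq:pe} under Assumption~\ref{as:cam}. Indeed, if $\alpha$ is the angle between $x_j$ and $x_{j+1}$, then $u_j^\top\Pi_{x_j}u_j=|x_{j+1}|^2\sin^2\alpha$ and $\lambda_{\min}(\Pi_{x_j}+\Pi_{x_{j+1}})=1-|\cos\alpha|$.

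The propositions of this paper are proved in the Appendix.

\begin{proposition}\label{prop:cam}
Under Assumption~\ref{as:cam}, the sequences $\Phi_k$, $\Phi_k^{-1}$ and $h_k$ are bounded, and
\[
\lambda_{\min}(W_k)\ge c\,\pi_k,\qquad \pi_k:=\lambda_{\min}\Big(\sum_{j<k}\lambda^{-j}\Pi_{x_j}\Big).
\]
The bounds and $c>0$ depend only on $d_-,d_+,c_*$.
\end{proposition}

\section{The filter and its exact error equations}\label{sec:filter}

The EKF for \eqref{eq:sys} starts from any $\hat z_0\in\R^n$ and $\Sigma_0\succ0$:
\begin{equation}\label{eq:ekf}
\begin{aligned}
K_k&=\Sigma_kC_k^\top(C_k\Sigma_kC_k^\top+N_k)^{-1},\\
\hat z_k^+&=\hat z_k+K_k(y_k-C_k\hat z_k), &\Sigma_k^+&=(I-K_kC_k)\Sigma_k,\\
\hat z_{k+1}&=f_k(\hat z_k^+), &\Sigma_{k+1}&=\lambda^{-1}\D f_k(\hat z_k^+)\,\Sigma_k^+\,\D f_k(\hat z_k^+)^\top .
\end{aligned}
\end{equation}
A run is \emph{well defined} if $\delta_k(\hat z_k^+)\ne0$ for all $k$. No lower bound on these denominators is assumed.

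\begin{proposition}\label{prop:defined}
Fix $z_0$, $\Sigma_0$ and the sequences $f_k,C_k,N_k$, and let $\nu_k=0$. The run is well defined for every $\hat z_0$ outside a countable union of algebraic hypersurfaces.
\end{proposition}

We pull the errors back to time zero, and record the mismatch between the predicted and true denominators:
\[
\theta_k=\Phi_k^{-1}(\hat z_k-z_k),\qquad \theta_k^+=\Phi_k^{-1}(\hat z_k^+-z_k),\qquad \beta_k=\prod_{j<k}\frac{\delta_j(\hat z_j^+)}{\delta_j(z_j)} .
\]
Put $w_k=\lambda^{-k}\beta_k^{-2}$ and $\xi_k=N_k^{-1/2}\nu_k$, and define
\[
\Lambda_k=w_k\Phi_k^\top\Sigma_k^{-1}\Phi_k,\qquad S_k=I+w_kU_k\Lambda_k^{-1}U_k^\top,\qquad m_k=|\xi_k-U_k\theta_k|^2_{S_k^{-1}} .
\]
These are a rescaled information matrix, the whitened innovation covariance and the normalized squared innovation. The state of the filter is encoded by a quadratic form in $(\eta,s)\in\R^n\times\R$:
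\[
J_k(\eta,s)=|\eta-\rho_k\theta_k|^2_{\Lambda_k},\qquad \rho_k=\rho_k(\eta,s):=s+h_k^\top\eta .
\]
Three properties are immediate:
\begin{equation}\label{eq:props}
J_k\ge0,\qquad J_k(\eta,-h_k^\top\eta)=\eta^\top\Lambda_k\eta,\qquad J_k(\theta_k,1-h_k^\top\theta_k)=0 .
\end{equation}

\begin{lemma}\label{lem:id}
As long as the filter is defined, $\beta_{k+1}\theta_{k+1}=\beta_k\theta_k^+$ and
\begin{align}
J_{k+1}(\eta,s)&=J_k(\eta,s)+w_k|U_k\eta-\rho_k\xi_k|^2-w_km_k\rho_k^2,\label{eq:J}\\
\det\Lambda_k&=\beta_k^2\,\det\Lambda_0\prod_{j<k}\det S_j .\label{eq:vol}
\end{align}
\end{lemma}

\begin{proof}
In the coordinates $\theta=\Phi_k^{-1}(z-z_k)$, the covariance is $w_k\Lambda_k^{-1}$ and the whitened innovation is $\xi_k-U_k\theta_k$. The update gives
\begin{equation}\label{eq:upd}
\theta_k^+=\theta_k+w_k\Lambda_k^{-1}U_k^\top S_k^{-1}(\xi_k-U_k\theta_k),
\end{equation}
and the covariance $w_k(\Lambda_k^+)^{-1}$, where $\Lambda_k^+=\Lambda_k+w_kU_k^\top U_k$. Hence $\det\Lambda_k^+=\det\Lambda_k\det S_k$. Completing the square,
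\begin{equation}\label{eq:square}
|\eta-\theta_k^+|^2_{\Lambda_k^+}=|\eta-\theta_k|^2_{\Lambda_k}+w_k|U_k\eta-\xi_k|^2-w_km_k .
\end{equation}

Let $g=h_{k+1}-h_k$. By \eqref{eq:secant}, $f_k$ becomes $\theta\mapsto\theta/(1+g^\top\theta)$ in these coordinates. Therefore
\begin{equation}\label{eq:r}
r:=\beta_{k+1}/\beta_k=1+g^\top\theta_k^+,\qquad \theta_{k+1}=\theta_k^+/r .
\end{equation}
The Jacobian of this map at $\theta_k^+$ is $B/r$, where $B=I-\theta_{k+1}g^\top$. One has $\det B=1/r$ and $B\theta_k^+=\theta_{k+1}$. Since $w_{k+1}=w_k/(\lambda r^2)$, the covariance prediction reads
\[
\Lambda_{k+1}^{-1}=B(\Lambda_k^+)^{-1}B^\top .
\]
Taking determinants gives $\det\Lambda_{k+1}=r^2\det\Lambda_k\det S_k$, which proves \eqref{eq:vol}. Moreover, $\rho_{k+1}=\rho_k+g^\top\eta$ implies $\eta-\rho_{k+1}\theta_{k+1}=B(\eta-\rho_k\theta_k^+)$. Thus $J_{k+1}=|\eta-\rho_k\theta_k^+|^2_{\Lambda_k^+}$. Evaluating \eqref{eq:square} at $\eta/\rho_k$ and multiplying by $\rho_k^2$ proves \eqref{eq:J} for $\rho_k\neq0$, and hence everywhere by continuity.
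\end{proof}

\section{Convergence analysis}\label{sec:conv}

By \eqref{eq:J}, the EKF accumulates a linear least-squares cost with weights $w_k$ of its own making, and subtracts one rank-one term per measurement. We show that the subtracted terms have bounded total weight and that the $w_k$ cannot become too small.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} with $\nu_k=0$, and any well-defined run of \eqref{eq:ekf}. Put
\[
E=|\hat z_0-z_0|_{\Sigma_0^{-1}},\quad \kappa_k=1+E\max_{j\le k}|h_j|_{\Sigma_0},\quad \gamma_k=\lambda_{\min}\big(\Sigma_0^{1/2}W_k\Sigma_0^{1/2}\big).
\]
Then $|\beta_k|\le\kappa_k^n$ for all $k$, and
\begin{equation}\label{eq:bound}
\big|\Phi_k^{-1}(\hat z_k-z_k)\big|_{\Sigma_0^{-1}}\le\frac{2\kappa_k^{2n+1}E}{\gamma_k}\qquad\text{whenever }\gamma_k\ge4\kappa_k^{2n+2}.
\end{equation}
\end{theorem}

\begin{proof}
Replace $\theta_j,h_j,U_j,\Lambda_j$ by $\Sigma_0^{-1/2}\theta_j$, $\Sigma_0^{1/2}h_j$, $U_j\Sigma_0^{1/2}$, $\Sigma_0^{1/2}\Lambda_j\Sigma_0^{1/2}$. This preserves Lemma~\ref{lem:id}, so we may assume $\Sigma_0=\Lambda_0=I$. Write $\kappa=\kappa_k$, $\mu_j=w_jm_j\ge0$ and $G_k=\sum_{j<k}w_jU_j^\top U_j$. Summing \eqref{eq:J} gives
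\begin{equation}\label{eq:sum}
J_k(\eta,s)=|\eta-s\theta_0|^2+\eta^\top G_k\eta-\sum_{j<k}\mu_j\rho_j(\eta,s)^2 .
\end{equation}
Since $J_k(0,1)\ge0$,
\begin{equation}\label{eq:budget}
\sum_{j<k}\mu_j\le E^2 .
\end{equation}

\emph{The weights.} For $j\le k$, evaluate \eqref{eq:sum} for $J_j$ at $(\eta,-h_j^\top\eta)$. By \eqref{eq:props}, this gives $\Lambda_j\preceq\kappa^2I+G_j$. Inequality \eqref{eq:det} with $\epsilon=0$ then yields
\[
\det S_j=\frac{\det(\Lambda_j+w_jU_j^\top U_j)}{\det\Lambda_j}\ge\frac{\det(\kappa^2I+G_{j+1})}{\det(\kappa^2I+G_j)} .
\]
The product over $j<k$ telescopes, and \eqref{eq:vol} gives
\[
\beta_k^2=\frac{\det\Lambda_k}{\prod_{j<k}\det S_j}\le\frac{\kappa^{2n}\det\Lambda_k}{\det(\kappa^2I+G_k)}\le\kappa^{2n}.
\]
This holds at every time and $\kappa_j$ is nondecreasing. Hence $G_k\succeq\kappa^{-2n}W_k$.

\emph{The error.} Let $s_k=1-h_k^\top\theta_k$. The nonnegative form $J_k$ vanishes at $(\theta_k,s_k)$, so its gradient vanishes there. Differentiating \eqref{eq:sum} in $\eta$,
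\[
(I+G_k)\theta_k=s_k\theta_0+\sum_{j<k}\mu_j\,\rho_j(\theta_k,s_k)\,h_j .
\]
Let $H=\max_{j\le k}|h_j|$, so that $EH=\kappa-1$. We have $|s_k|\le1+H|\theta_k|$ and $|\rho_j(\theta_k,s_k)|\le1+2H|\theta_k|$. Using \eqref{eq:budget},
\[
\kappa^{-2n}\gamma_k|\theta_k|\le E(1+H|\theta_k|)+E^2H(1+2H|\theta_k|)\le\kappa E+2\kappa^2|\theta_k| .
\]
If $\gamma_k\ge4\kappa^{2n+2}$, the last term is at most half the left side. This proves \eqref{eq:bound}.
\end{proof}

The theorem assumes nothing about the Riccati solution or about observability along the estimated trajectory. With $n=3$ and Proposition~\ref{prop:cam}, it gives the following result.

\begin{corollary}\label{cor:camera}
Consider \eqref{eq:cam} with exact landmark or epipolar outputs, under Assumption~\ref{as:cam}. There is a constant $C$, depending only on $d_-,d_+,c_*,\Sigma_0$, such that every well-defined run satisfies
\[
|\hat z_k-z_k|\le\frac{C(1+E)^7E}{\pi_k}\qquad\text{whenever }\pi_k\ge C(1+E)^8 .
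\]
In particular, the filter converges if $\pi_k\to\infty$. Under \eqref{eq:pe} its error is $O(1/k)$ for $\lambda=1$ and $O(\lambda^k)$ for $\lambda<1$.
\end{corollary}

The metric estimate $Q_k^\top\iota(\hat z_k)$ approaches $x_k$ at the same rate, because $z_k$ remains in a compact subset of $\{z^3\ne0\}$.

\begin{corollary}\label{cor:general}
Consider \eqref{eq:sys} with $\nu_k=0$. Suppose that $\Phi_k$, $\Phi_k^{-1}$ and $h_k$ are $O(\omega^k)$ for some $\omega\ge1$. Suppose also that the linearization along the true trajectory is uniformly observable, that is, $\sum_{j=k}^{k+T-1}U_j^\top U_j\succeq c_0\Phi_k^\top\Phi_k$ for all $k$, with $c_0>0$. If $q:=\lambda\omega^{2n+4}<1$, every well-defined run satisfies $|\hat z_k-z_k|=O(q^k)$.
\end{corollary}

\begin{proof}
We have $\kappa_k=O(\omega^k)$, and the last $T$ terms of $W_k$ give $\gamma_k\ge c(\lambda\omega^2)^{-k}$ for $k\ge T$. So \eqref{eq:bound} applies for large $k$, and it remains to multiply by $\|\Phi_k\|$.
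\end{proof}

Such an $\omega$ exists whenever $\D f_k(z_k)^{\pm1}$ and $b_k/\delta_k(z_k)$ are bounded. If the growth is polynomial, every $\lambda<1$ works. This includes uniformly observable bearings-only tracking of a constant-velocity target, with the range and depth bounds of Assumption~\ref{as:cam}. There the state is $(P^1,P^2,1,V)/P^3$, with $V$ the target velocity, and the growth is at most linear.

\begin{remark}
Some growth condition is necessary, and \eqref{eq:bound} can give the exact threshold. Take $f(z)=2z/(1+z)$, $C_k=N_k=1$ and $z_k\equiv0$. Then $\Phi_k=2^k$, $h_k=2^k-1$ and $\gamma_k\ge c(4/\lambda)^k$ for $k\ge1$, so the error is $O((4\lambda)^k)$ for $\lambda<1/4$. The filter also has the false fixed point $(\hat z,\Sigma)=(1,0)$, with multipliers $1/2$ and $1/(4\lambda)$. For $\lambda>1/4$ it attracts an open set of initial conditions with $\Sigma_0>0$.
\end{remark}

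\section{Uniqueness of inverse depth}\label{sec:unique}

\begin{definition}
A \emph{camera chart} is a smooth diffeomorphism $\vartheta=(\varphi,\chi)$ from a connected open cone $\mathcal C\subset\R^3\setminus\{0\}$ onto an open subset of $\R^2\times\R$, with $\varphi(tP)=\varphi(P)$ for $t>0$. The landmark filter in this chart is \eqref{eq:ekf} with $z_k=\vartheta(P_k)$, $C_k=(I_2\ \ 0)$, $N_k=N$, and $f_k$ the rigid motion $P_k\mapsto P_{k+1}$ written in the chart.
\end{definition}

An affine change of coordinates does not alter the EKF. We call $\vartheta$ \emph{equivalent to inverse depth} if it is an affine function of $\iota(QP)$ for a fixed rotation $Q$.

\begin{theorem}\label{thm:unique}
Let $\vartheta$ be a camera chart that is not equivalent to inverse depth, and let $N\succ0$ and $\lambda\in(0,1]$. There exist a sequence of camera poses and an initial condition with $\Sigma_0\succ0$ such that:
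\begin{enumerate}
\item[(i)] $P_k$ remains in a compact subset of $\mathcal C$, and \eqref{eq:pe} holds;
\item[(ii)] with exact measurements, the filter is defined for all $k$ and its world-frame estimate converges to a point other than the landmark.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The chart bends a line.} Suppose that $\vartheta$ is linear-fractional, with $\varphi(P)=(A'P+a')/(b^\top P+c)$. Constancy along rays gives $a'b^\top=cA'$. If $c\ne0$, then $\varphi$ is constant, which is impossible. So $c=0$ and $a'=0$. Rotating $b$ onto the third axis shows that $\vartheta$ is equivalent to inverse depth, contrary to hypothesis.

By Lemma~\ref{lem:proj}, there are therefore $P_*\in\mathcal C$ and a unit vector $e$ such that $\D^2\vartheta(P_*)(e,e)$ is not parallel to $a:=\D\vartheta(P_*)e$. Rays have straight images, so $e$ is not parallel to $P_*$, and $a_\varphi:=\D\varphi(P_*)e\ne0$. The curve $Y(t)=\vartheta^{-1}(\vartheta(P_*)+ta)$ has $Y'(0)=e$ and $Y''(0)\times e\ne0$. Choose $d_1>0$ such that, for $0<d\le d_1$,
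\[
P_*+de\in\mathcal C,\qquad \Delta(d):=a_\varphi^\top N^{-1}\big(\varphi(P_*+de)-\varphi(P_*)\big)>0 .
\]

\emph{Two camera placements.} Let $L$ be the landmark and $\hat L$ its estimate in the world frame. Let $\Xi$ be the covariance transported to that frame by the Jacobian at the estimate. Prediction leaves $\hat L$ unchanged and replaces $\Xi$ by $\Xi/\lambda$. Write $L-\hat L=d\,\bar e$ with $|\bar e|=1$, and let $p_*=P_*/|P_*|$. We use two types of frame.
\begin{itemize}
\item In frame $\mathsf A(r)$, $0<r\le1$, the points $\hat L$ and $L$ have camera coordinates $rp_*$ and $(r+d)p_*$. The innovation is zero. The world-frame output matrix is $1/r$ times a fixed matrix with kernel $\R\bar e$.
\item In frame $\mathsf B$, they have camera coordinates $P_*$ and $P_*+de$.
\end{itemize}

\emph{One cycle.} We claim that there are $C,\epsilon_0>0$ with the following property. Let $d\in[d_1/4,d_1]$, $\Xi\succ0$, $\|\Xi\|\le\epsilon_0$ and $\epsilon>0$. For suitable $r,r'$, the frames $\mathsf A(r),\mathsf B,\mathsf A(r')$ move $\hat L$ by at most $C\|\Xi\|$ and leave a covariance of norm less than $\epsilon$.

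Only $\mathsf B$ moves the estimate, and its prior covariance is at most $\Xi/\lambda$. This bounds the displacement and, for small $\epsilon_0$, keeps the update inside the chart.

As $r\to0$, the covariance entering $\mathsf B$ tends to $\varsigma\,\bar e\bar e^\top$, where $\varsigma=1/(\lambda\bar e^\top\Xi^{-1}\bar e)\in(0,\epsilon_0/\lambda]$. For this limiting covariance, $\mathsf B$ moves the estimate to $Y(t)$ in camera coordinates, where
\[
t=\frac{\varsigma\,\Delta(d)}{1+\varsigma|a_\varphi|^2_{N^{-1}}}>0,\qquad t=O(\epsilon_0).
\]
It leaves a covariance proportional to $Y'(t)Y'(t)^\top$. For small $\epsilon_0$,
\[
Y'(t)\times\big(P_*+de-Y(t)\big)=t\,d\;Y''(0)\times e+O(t^2)\ne0 .
\]
So the one remaining uncertain direction no longer points at the landmark, and it is not in the kernel of the output matrix of $\mathsf A(r')$. The final covariance therefore tends to zero as $r'\to0$. Fix $r'$ so that its norm is less than $\epsilon$.

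The equations \eqref{eq:ekf} are continuous on positive semidefinite covariances, and the pose of the last frame can be chosen continuously in the estimate near this limit. The same inequality thus holds for all small $r>0$. This proves the claim.

\emph{Iteration.} Choose positive $\epsilon_i\le\epsilon_0$, $i\ge1$, with $C\sum_i\epsilon_i<d_1/4$. Start with $d=d_1/2$ and $\Xi=\epsilon_1I$, and run cycle $i$ with $\epsilon=\epsilon_{i+1}$. Then $\hat L$ converges while $d$ stays in $[d_1/4,3d_1/4]$, which proves (ii). The landmark coordinates $(r+d)p_*$ and $P_*+de$ stay in a compact subset of $\mathcal C$. The lines of sight in the first two frames of each cycle make an angle whose sine is $|P_*\times e|/|P_*+de|$. This is bounded away from zero, so \eqref{eq:pe} holds with $T=4$.
\end{proof}

\begin{remark}
The theorem applies to depth, to modified spherical coordinates (two angles and inverse range), and to the normal coordinates of $\mathbf{SOT}(3)$ used in \cite{eqvio,source}. The latter map $\e_3+t\e_1$ to $(0,-\arctan t,-\frac12\log(1+t^2))$, so one may take $P_*=\e_3$. Every frame is then centred on the estimate, as in an equivariant filter. The theorem is a worst-case statement about the sampled filter \eqref{eq:ekf}, with a trajectory tailored to the initial condition. It does not contradict local stability.

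For $\lambda=1$, the frame $\mathsf A(M^{-1/2})$ can be replaced by $M$ copies of $\mathsf A(1)$. The camera then hovers and never approaches the estimate. Condition \eqref{eq:pe} is lost, but $\pi_k\to\infty$ still holds.
\end{remark}

\section{Noisy measurements}\label{sec:noise}

With noise, the term $w_k|U_k\eta-\rho_k\xi_k|^2$ in \eqref{eq:J} contains $w_k|\xi_k|^2\rho_k^2$. This is the kind of term that biases pseudo-linear estimators. The EKF subtracts $w_km_k\rho_k^2$, which cancels it asymptotically.

\begin{theorem}\label{thm:noise}
Let $\lambda=1$ and let $f_k,C_k,N_k$ be deterministic, with a fixed output dimension. Assume that $U_k$ and $h_k$ are bounded and that $W_k\succeq ckI$ for some $c>0$ and all large $k$. Let the $\nu_k$ be independent $\mathcal N(0,\sigma^2N_k)$ vectors, with any $\sigma>0$. Fix $(\hat z_0,\Sigma_0)$, and let $\mathcal B$ be the event that the run is well defined and $\inf_k|\beta_k|>0$.
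\begin{enumerate}
\item[(i)] Almost surely on $\mathcal B$, for every $\epsilon>0$,
\[
\Phi_k^{-1}(\hat z_k-z_k)=W_k^{-1}\sum_{j<k}U_j^\top\xi_j+O(k^{-1+\epsilon}).
\]
\item[(ii)] If the noise-free run from $(\hat z_0,\Sigma_0)$ is well defined, then $\mathbb P(\mathcal B)\to1$ as $\sigma\to0$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The leading term in (i) is a centred Gaussian vector with covariance $\sigma^2W_k^{-1}$, which is the Cram\'er--Rao bound for $z_0$. The hypotheses hold for a landmark with constant $N_k$, under Assumption~\ref{as:cam} and \eqref{eq:pe}. In that case $\beta_k$ differs from $\prod_{j<k}\delta_j(\hat z_j^+)$ by the factor $P_0^3/P_k^3$, whose modulus is bounded above and away from zero. The event $\mathcal B$ is therefore determined by a scalar sequence that the filter can compute.

\section{Conclusions}\label{sec:concl}

For linear-fractional dynamics and linear outputs, the nonlinearity of the EKF reduces to a scalar weight and a rank-one correction at each step. With exact measurements, both can be controlled from arbitrarily large initial errors. For a camera with known, exciting motion and bounded true geometry, this gives almost global convergence in inverse-depth coordinates. No inequivalent camera chart makes every well-defined run converge.

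The analysis does not cover additive process noise, unknown attitude, or noise in the coefficients of the epipolar constraint. We also do not know whether $\mathbb P(\mathcal B)=1$ at a fixed noise level.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:cam}]
With the $u_j$ and $Q_j$ held fixed, $\partial x_k/\partial z_0=F:=Q_0^\top\D\iota(P_0)^{-1}$. Hence $\Phi_k=\D\iota(P_k)Q_kF$, and $h_k$ is the gradient of $\log|P_k^3/P_0^3|$ with respect to $z_0$. The bounds follow because $P_k$ lies in the compact set $\{|P|\le d_+,\ |P^3|\ge d_-\}$.

The first two rows of $\D\iota(P)$ have kernel $\R P$, and their nonzero singular values are at least $1/|P^3|$. Therefore $U_k^\top U_k\succeq c_*d_+^{-2}F^\top\Pi_{x_k}F$. Summing gives the bound on $W_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defined}]
By induction, $\delta_k(\hat z_k^+)$ is a rational function of $\hat z_0$. At $\hat z_0=z_0$ the filter follows the true trajectory, so this function is regular there and equals $\delta_k(z_k)\ne0$. Its numerator is thus a nonzero polynomial, which must vanish if the run first fails at step $k$.
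\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Fix $K>1$, $p\in(0,1)$ and $\bar\sigma\ge\sigma$. Let $\tau$ be the first $k$ with $\beta_k^2<1/K$. For $k<\tau$ the filter is defined and $w_k\le K$. The event $\{k<\tau\}$ and the quantities $w_k,\theta_k,\Lambda_k$ depend only on $\xi_0,\dots,\xi_{k-1}$. All martingale coefficients below are set to zero from time $\tau$ on.

We use the Gaussian tail bound $|\xi_k|^2\le C\log(k+3)$ for all $k$, and a number of applications of Lemma~\ref{lem:mart} that depends only on $n$. Choose the constants so that these hold together on an event $\Omega$ of probability at least $1-p$. The symbol $\tO(k^a)$ denotes a quantity bounded by $C(k+1)^a\log^C(k+3)$ on $\Omega$ for $k<\tau$. The constant $C$ is deterministic and independent of $\sigma\le\bar\sigma$. As before, $G_k=\sum_{j<k}w_jU_j^\top U_j$.

\emph{Step 1: the subtracted terms cancel the noise energy.} Dropping the last term of \eqref{eq:J} gives $\Lambda_k=\tO(k)$. By \eqref{eq:vol}, $\sum_{j<k}\log\det S_j=\tO(1)$. Write
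\[
w_j(|\xi_j|^2-m_j)=a_j+2\psi_j^\top\xi_j-q_j,
\]
where
\[
a_j=w_j\xi_j^\top(I-S_j^{-1})\xi_j,\qquad \psi_j=w_jS_j^{-1}U_j\theta_j,\qquad q_j=w_j|U_j\theta_j|^2_{S_j^{-1}} .
\]
Since $0\preceq I-S_j^{-1}\preceq(\log\det S_j)I$, we have $a_j\ge0$ and $\sum_{j<k}a_j=\tO(1)$. Also $|\psi_j|^2\le Kq_j$. Put $\Upsilon_k=\sum_{j<k}q_j$, and let $t_j$ be any one coefficient of the form $\rho_j^2$. The sequence $t_j$ is deterministic and bounded, so Lemma~\ref{lem:mart} gives
\[
\Big|\sum_{j<k}t_j\psi_j^\top\xi_j\Big|^2\le C(1+\Upsilon_k)\log(2+\Upsilon_k).
\]
Now $0\le J_k(0,1)=J_0(0,1)+\sum_{j<k}(a_j+2\psi_j^\top\xi_j)-\Upsilon_k$. The case $t_j=1$ therefore forces $\Upsilon_k=\tO(1)$. Consequently the form $\sum_{j<k}w_j(|\xi_j|^2-m_j)\rho_j^2$ has $\tO(1)$ coefficients.

Let $M_k^0=\sum_{j<k}w_jU_j^\top\xi_j$ and $M_k^i=\sum_{j<k}w_jh_j^iU_j^\top\xi_j$ for $1\le i\le n$. Summing \eqref{eq:J},
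\begin{equation}\label{eq:noisyJ}
J_k(\eta,s)=\eta^\top G_k\eta-2\eta^\top\Big(sM_k^0+\sum_{i=1}^n\eta^iM_k^i\Big)+\mathcal R_k(\eta,s),
\end{equation}
where the quadratic form $\mathcal R_k$ has $\tO(1)$ coefficients. Lemma~\ref{lem:mart} gives $|\eta^\top M_k^i|\le\tO(1)\,|\eta|_{I+G_k}$ for $0\le i\le n$. Hence there is a deterministic nondecreasing sequence $L_k=\tO(1)$ such that, for all $\epsilon\in(0,1]$,
\begin{equation}\label{eq:sandwich}
|J_k(\eta,s)-\eta^\top G_k\eta|\le\epsilon\,\eta^\top G_k\eta+\epsilon^{-1}L_k(|\eta|^2+s^2).
\end{equation}

\emph{Step 2: a first rate.} Fix $k<\tau$ and take $\epsilon=1/\log(k+3)$. By \eqref{eq:props} and \eqref{eq:sandwich}, there is $l\ge1$ with $l=\tO(1)$ such that $\Lambda_j\preceq(1+\epsilon)(lI+G_j)$ for all $j\le k$. Inequality \eqref{eq:det} gives $\prod_{j<k}\det S_j\ge\det(I+G_k/l)^{1/(1+\epsilon)}$. Using \eqref{eq:vol} and $\|G_k\|\le Ck$,
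\[
\beta_k^2\le C\,l^n\det(I+G_k/l)^{\epsilon}=\tO(1).
\]
Thus $G_k\succeq W_k/\tO(1)$. Now apply \eqref{eq:sandwich} with $\epsilon=1/2$ at the two arguments in \eqref{eq:props}. For some deterministic $k_1$ we obtain
\begin{equation}\label{eq:rate}
\Lambda_k^{-1}=\tO(k^{-1}),\qquad \theta_k=\tO(k^{-1/2}),\qquad k_1\le k<\tau .
\end{equation}

\emph{Step 3: the weights settle.} Put $\alpha_k=\beta_k(1-h_k^\top\theta_k)$. By \eqref{eq:r},
\begin{equation}\label{eq:alpha}
\alpha_{k+1}=\alpha_k-\beta_kh_k^\top(\theta_k^+-\theta_k),\qquad \beta_{k+1}=\alpha_{k+1}+\beta_kh_{k+1}^\top\theta_k^+ .
\end{equation}
If $\beta_\tau=0$, we define $\alpha_\tau$ by the first formula, and the second remains valid. By \eqref{eq:upd} and \eqref{eq:rate}, for $k_1\le k<\tau$,
\[
\alpha_{k+1}-\alpha_k=\zeta_k^\top\xi_k+\tO(k^{-3/2}),
\]
where $\zeta_k=\tO(k^{-1})$ depends only on the past. By Lemma~\ref{lem:mart}, the partial sums of $j\,\zeta_j^\top\xi_j$ from $k_1$ to $k$ are $\tO(k^{1/2})$. Summation by parts bounds $\alpha_{k'}-\alpha_k$ by $\tO(k^{-1/2})$, uniformly in $k'$. With \eqref{eq:alpha}, this gives
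\begin{equation}\label{eq:cauchy}
|\beta_{k'}-\beta_k|=\tO(k^{-1/2}),\qquad k_1\le k<k'\le\tau .
\end{equation}

\emph{Step 4: proof of (i).} On $\Omega\cap\{\tau=\infty\}$, \eqref{eq:cauchy} gives $w_k=w_\infty+\tO(k^{-1/2})$ with $w_\infty>0$. Hence $G_k=w_\infty W_k+\tO(k^{1/2})$. The $\eta$-gradient of \eqref{eq:noisyJ} vanishes at $(\theta_k,1-h_k^\top\theta_k)$. Since $M_k^i=\tO(k^{1/2})$, \eqref{eq:rate} yields
\[
w_\infty W_k\theta_k=M_k^0+\tO(1),\qquad k\ge k_1 .
\]
For $j\ge1$ let $[j]$ be the largest power of two not exceeding $j$, and let $[0]=0$. Then
\[
M_k^0-w_\infty\sum_{j<k}U_j^\top\xi_j=\sum_{j<k}(w_j-w_{[j]})U_j^\top\xi_j+\sum_{j<k}(w_{[j]}-w_\infty)U_j^\top\xi_j .
\]
The first sum is a martingale whose squared coefficients add up to $\tO(1)$, so it is $\tO(1)$ by Lemma~\ref{lem:mart}. The same lemma gives $\sum_{j<k}U_j^\top\xi_j=\tO(k^{1/2})$. The second sum therefore consists of $O(\log k)$ dyadic blocks, each of size $\tO(1)$. This proves the expansion on $\Omega\cap\{\tau=\infty\}$. Since $p$ is arbitrary and $\mathcal B$ is the union of the events $\{\tau=\infty\}$ over integers $K$, (i) follows.

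\emph{Step 5: proof of (ii).} Consider first the noise-free run. Theorem~\ref{thm:main}, \eqref{eq:sum} and \eqref{eq:budget} give $\theta_k=O(1/k)$ and $\Lambda_k\succeq c'kI$ for large $k$, with $c'>0$. Setting $\eta=\theta_k^+$ in \eqref{eq:square} gives $|\theta_k^+-\theta_k|^2_{\Lambda_k}\le\mu_k$. Thus $\alpha_k/\beta_k\to1$ and, by \eqref{eq:alpha},
\[
\alpha_{k+1}/\alpha_k=1+O\big((\mu_k/k)^{1/2}\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:budget} imply $\log|\alpha_k|=O(\sqrt{\log k})$. Hence $w_k=O(k^{1/2})$ and $\mu_k\le w_k|U_k\theta_k|^2=O(k^{-3/2})$. The terms $(\mu_k/k)^{1/2}$ are then summable, so $\beta_k$ has a nonzero limit. Choose $K$ such that $|\beta_k|\ge3K^{-1/2}$ for all $k$ along this run.

Take $\bar\sigma=1$, and choose $k_2\ge k_1$ so that the bound in \eqref{eq:cauchy} at $k=k_2$ is at most $K^{-1/2}$. The first $k_2$ steps of the filter depend continuously on the noise near zero. For small $\sigma$, therefore, with probability at least $1-p$, the noisy run has $|\beta_k|\ge2K^{-1/2}$ for all $k\le k_2$. On the intersection of this event with $\Omega$, a finite $\tau$ would give $|\beta_\tau|\ge K^{-1/2}$ by \eqref{eq:cauchy}, contradicting its definition. Hence $\mathbb P(\mathcal B)\ge1-2p$ for all sufficiently small $\sigma$.
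\end{proof}

\end{document}
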